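\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\Pcon}{\stackrel{P}{\rightarrow}}
\newcommand{\done}{\hfill$\Box$\par\vspace{3mm}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{What the periodogram alone reveals about the nonstationarity of a linear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonstationarity makes the discrete Fourier transform correlated at neighbouring canonical frequencies, and the test of Dwivedi and Subba Rao detects this through the Fourier phases. We ask what remains when the phases are discarded and only one ordinary periodogram is observed. We construct a Portmanteau type statistic from the autocovariances of the standardised periodogram. For a stationary short memory linear series, with a positive spectrum and eight moments, it is asymptotically standard normal with no fourth order correction. With positive summable weights it diverges for every locally stationary linear series whose local spectrum depends on time and has a positive time average. For Gaussian linear series with a weakly modulated innovation variance we find the limit of the likelihood ratio of the periodogram, and show that the suitably weighted statistic is optimal among all periodogram tests. In this model the detection boundary over Sobolev classes of order $\beta>1/2$ is $T^{-\beta/(4\beta+1)}$, and we give the exact constant. We also show that, for linear series which are locally stationary in mean square, the periodogram determines the local spectrum precisely up to a rotation or reflection of rescaled time at each frequency.

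{\bf Keywords and phrases} Discrete Fourier transform, identifiability, local stationarity, minimax testing, periodogram, Portmanteau test.
\end{abstract}

\section{Introduction}

The periodogram of a whole record is usually taken to describe how the variance is spread over frequency, and to say nothing about how it is spread over time. For a locally stationary series its smoothed version estimates the time average of the local spectrum. Randomising the Fourier phases, which leaves the periodogram unchanged, is even a standard way of making stationary surrogate data (Borgnat et al., 2010).

Tests for a time-varying spectrum accordingly use more than the periodogram. Many compare spectral estimates from different parts of the record (Priestley and Subba Rao (1969), Paparoditis (2009), Dette, Preu{\ss} and Vetter (2011), Preu{\ss}, Vetter and Dette (2013)). Dwivedi and Subba Rao (2011) use the covariance between neighbouring ordinates of the discrete Fourier transform (DFT) of the whole record, an approach extended by Jentsch and Subba Rao (2015) and Aue and van Delft (2020). This covariance is destroyed by randomising the phases. In this paper we ask whether the nonstationarity can still be detected without the phases, at what cost, and whether it can be recovered.

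The closest earlier work that we know of is in optics. There, correlations between spectral intensities are used to measure the duration of an incoherent pulse (Zolotorev and Stupakov, 1996). Serkez et al.\ (2018) recover the temporal autocorrelation of the mean Wigner distribution from an ensemble of spectra of Gaussian pulses. The use of third order intensity correlations to regain phase information goes back to Gamo (1963). These works contain the second moment identity from which we start. We are not aware of an earlier sampling theory, optimality bound or complete identification result for the present problem, in which there is a single periodogram.

In Section \ref{sec:test} we motivate and define a test statistic. In Section \ref{sec:null} we show that for stationary linear series its limit is standard normal. In contrast to the DFT test, no tri-spectrum has to be estimated. In Section \ref{sec:alt} we turn to locally stationary linear series. We show that the test is consistent against every time-varying local spectrum with a positive time average, and we determine exactly which local spectra the periodogram can tell apart. In Section \ref{sec:opt} we obtain the exact power envelope and minimax boundary of periodogram tests, for Gaussian series with a time-varying innovation variance. Section \ref{sec:ex} gives three examples. The proofs are in the appendix.

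\section{The test statistic and its motivation}\label{sec:test}

\subsection{Motivation}

For a real, zero mean series $X_1,\ldots,X_T$ let
\[
J_k=\frac{1}{\sqrt{2\pi T}}\sum_{t=1}^T X_te^{it\omega_k},\qquad I_k=|J_k|^2,\qquad \omega_k=\frac{2\pi k}{T}.
\]
By the periodogram we mean $(I_k;\,0\le k\le T/2)$. A \emph{periodogram test} is one which depends on the data only through this vector. If the series is Gaussian, then
\begin{equation}\label{eq:siegert}
\cov(I_k,I_l)=|\Ex J_k\overline{J_l}|^2+|\Ex J_kJ_l|^2,
\end{equation}
which in optics is called the Siegert relation. For a series with local spectrum $f(u,\omega)$, the covariance $\Ex J_k\overline{J_{k+r}}$ is close to $a_r(\omega_k)$, where
\begin{equation}\label{eq:ar}
a_r(\omega)=\int_0^1 f(u,\omega)e^{-2\pi iru}du .
\end{equation}
Hence nonstationarity makes neighbouring periodogram ordinates correlated, and the correlation is never negative. This suggests a one-sided test for serial correlation in the periodogram.

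\subsection{The test statistic}

Let $N=\lfloor (T-1)/2\rfloor$. Divide $\{1,\ldots,N\}$ into $M\asymp T^{1/3}$ bands of consecutive integers, whose lengths differ by at most one. Let $\widehat f_k$ be the average of the periodogram over the band containing $k$, and put $Y_k=I_k/\widehat f_k$, with $0/0=1$. Set $Y_0=1$ and, for even $T$, $Y_{T/2}=1$. Extend $\{Y_k\}$ to an even sequence of period $T$. This sequence has average one, so its empirical covariance at lag $r$ is
\begin{equation}\label{eq:rho}
\widehat\rho_T(r)=\frac1T\sum_{k=1}^T(Y_k-1)(Y_{k+r}-1)=\frac1T\sum_{k=1}^TY_kY_{k+r}-1 .
\end{equation}
Lags are taken modulo $T$, and $\sum_r$ runs over $-T/2<r\le T/2$. We call real weights $w_r=w_{r,T}$ \emph{admissible} if
\[
w_0=0,\qquad w_{-r}=w_r,\qquad \sum_r w_r^2=1,\qquad \sum_r|w_r|=o(T^{1/6}).
\]
The test statistic is
\[
\mathcal S_T=\frac{\sqrt T}{2}\sum_r w_r\widehat\rho_T(r).
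\]
We reject stationarity when $\mathcal S_T>z_\alpha$, where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal distribution function. A simple choice of weights is $w_r\propto r^{-2}$ for $r\neq0$.

\subsection{What the test detects}

At a fixed lag $r$, the noncentrality of the DFT test tends to $B(r)$ below. The corresponding quantity for $\widehat\rho_T(r)$ is $D(r)$:
\begin{equation}\label{eq:BD}
B(r)=\frac1\pi\int_0^\pi\frac{a_r(\omega)}{a_0(\omega)}d\omega,\qquad
D(r)=\frac1\pi\int_0^\pi\Big|\frac{a_r(\omega)}{a_0(\omega)}\Big|^2d\omega .
\end{equation}
Changes at different frequencies can cancel in $B(r)$, and Jentsch and Subba Rao (2015) add frequency weights which overcome this. No cancellation is possible in $D(r)$, either between frequencies or between lags. On the other hand, $D(r)$ is quadratic in the size of the change. We show in Section \ref{sec:opt} that, in the model considered there, no periodogram test avoids this cost.

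\section{Sampling properties under the null}\label{sec:null}

We use the following assumption.

\begin{assumption}\label{as:null}
$X_t=\sum_{j\in\Z}\psi_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are iid with mean zero and variance one. With $A(\omega)=(2\pi)^{-1/2}\sum_j\psi_je^{ij\omega}$ and $f=|A|^2$,
\begin{itemize}
\item[(i)] $\sum_j|j\psi_j|<\infty$ and $\inf_\omega f(\omega)>0$;
\item[(ii)] $\Ex\varepsilon_t^8<\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:null}
Suppose Assumption \ref{as:null} holds and the weights are admissible. Then $\mathcal S_T\Dcon\mathcal N(0,1)$.
\end{theorem}
PROOF. See Appendix \ref{app:clt}. \done

\begin{corollary}
Under Assumption \ref{as:null}, $\frac T2\sum_{r=1}^m\widehat\rho_T(r)^2\Dcon\chi^2_m$ for every fixed $m$.
\end{corollary}
PROOF. Apply Theorem \ref{thm:null} and the Cram\'er--Wold device. \done

\begin{remark}
The fourth cumulant of $\varepsilon_t$ does not appear in the limit. The proof shows that $\widehat\rho_T(r)$ is essentially a cosine weighted sum of all the squared sample autocovariances of the innovations. The same insensitivity is known for the goodness of fit statistics of Milh{\o}j (1981) and Chen and Deo (2004).
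\end{remark}

\section{Sampling properties under local stationarity}\label{sec:alt}

We use a mean square form of the local stationarity of Dahlhaus (1997). It contains the alternatives of Dwivedi and Subba Rao (2011), allows change points, and needs only two moments.

\begin{assumption}\label{as:ls}
For each $T$ there are iid variables $\varepsilon_t=\varepsilon_{t,T}$, with mean zero, variance one and a law not depending on $T$, such that
\[
\frac1T\sum_{t=1}^T\Ex\Big(X_{t,T}-\sum_{j\in\Z}\psi_j(t/T)\varepsilon_{t-j}\Big)^2\rightarrow0 .
\]
Here $u\mapsto\{\psi_j(u)\}$ is a bounded map from $[0,1]$ to real $\ell^2(\Z)$ with finitely many discontinuities.
\end{assumption}

The transfer function is $A(u,\omega)=(2\pi)^{-1/2}\sum_j\psi_j(u)e^{ij\omega}$. We call any function $f=|A|^2$ which arises in this way a \emph{local spectrum}. For almost every $\omega$, let $\{Z_k^\omega\}$ be the stationary, circularly symmetric complex Gaussian sequence with $\Ex Z^\omega_k\overline{Z^\omega_{k+r}}=a_r(\omega)$, where $a_r$ is defined in (\ref{eq:ar}).

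\subsection{Consistency of the test}

The following lemma describes the fine structure of the periodogram.

\begin{lemma}\label{lem:lln}
Suppose Assumption \ref{as:ls} holds. For every $n$ and every bounded continuous $\Psi$,
\[
\frac1N\sum_{k=1}^N\Psi(\omega_k,\widehat f_k,I_k,\ldots,I_{k+n})\Pcon
\frac1\pi\int_0^\pi\Ex\,\Psi\big(\omega,a_0(\omega),|Z_0^\omega|^2,\ldots,|Z_n^\omega|^2\big)d\omega .
\]
\end{lemma}
PROOF. See Appendix \ref{app:dft}. \done

\begin{theorem}\label{thm:cons}
Suppose Assumption \ref{as:ls} holds, $a_0(\omega)>0$ almost everywhere, and $f(u,\omega)$ is not almost everywhere equal to a function of $\omega$ alone. For $r\ne0$ let $w_r\propto \bar w_{|r|}$, where $\{\bar w_r\}$ is a fixed positive summable sequence. Then $P(\mathcal S_T>c\sqrt T)\rightarrow1$ for some $c>0$.
\end{theorem}
PROOF. See Appendix \ref{app:dft}. \done

\subsection{What the periodogram determines}

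The covariances (\ref{eq:siegert}) give only $|a_r(\omega)|$, but the periodogram contains much more. We regard $u$ as a point of the circle $\mathbb R/\Z$. We write $f\sim g$ if for almost every $\omega$ there are a number $\theta$ and a sign, both depending on $\omega$, such that
\[
g(u,\omega)=f(\theta\pm u,\omega)\quad\text{for almost every }u .
\]

\begin{theorem}\label{thm:id}
Let $f$ and $g$ be local spectra.
\begin{itemize}
\item[(i)] If $f\not\sim g$, there is a sequence of periodogram tests of $f$ against $g$ whose error probabilities tend to zero, for all series satisfying Assumption \ref{as:ls} with these local spectra.
\item[(ii)] If $f\sim g$, there are two Gaussian series satisfying Assumption \ref{as:ls}, with local spectra $f$ and $g$, whose periodograms are identical for every $T$.
\end{itemize}
\end{theorem}
PROOF. See Appendix \ref{app:id}. \done

In many models the rotations can be ruled out, and only the direction of time is lost. Let $f^R(u,\omega)=f(1-u,\omega)$.

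\begin{corollary}\label{cor:est}
Let $\mathcal F$ be a set of continuous local spectra, real analytic in $\omega$ for each $u$, which is compact in the supremum norm. There is an estimator $\widehat g_T$, depending only on the periodogram, such that
\[
\min\big(\|\widehat g_T-f\|_\infty,\ \|\widehat g_T-f^R\|_\infty\big)\Pcon0
\]
whenever Assumption \ref{as:ls} holds with $f\in\mathcal F$ and $f(0,\cdot)\not\equiv f(1,\cdot)$.
\end{corollary}
PROOF. See Appendix \ref{app:id}. \done

For example, $\mathcal F$ may consist of the time-varying ARMA$(p,q)$ spectra whose parameter curves have a common bound and Lipschitz constant, and whose autoregressive roots have modulus at least some fixed number greater than one. If such a spectrum differs at the two ends of the record, then it can be estimated consistently, up to time reversal, even from a phase randomised surrogate.

\section{Local power and optimality}\label{sec:opt}

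We now measure the cost of discarding the phases, in the following model.

\begin{assumption}\label{as:loc}
$X_{t,T}=\sum_j\psi_j\sigma_{t-j}\varepsilon_{t-j}$, where $\{\psi_j\}$ satisfies Assumption \ref{as:null}(i) and the $\varepsilon_t$ are iid standard normal. Here $\sigma_t^2=1+h_t$ for $1\le t\le T$, and $\sigma_t=1$ otherwise. The numbers $h_t=h_{t,T}\ge-1$ are uniformly bounded, and $\sum_th_t=0$.
\end{assumption}

We write $\widehat h(r)=T^{-1}\sum_th_te^{-it\omega_r}$, $\|h\|^2=T^{-1}\sum_th_t^2=\sum_r|\widehat h(r)|^2$ and $\|h\|_\infty=\max_t|h_t|$. The null hypothesis is $h=0$.

\begin{lemma}\label{lem:power}
Suppose Assumption \ref{as:loc} holds and the weights are admissible and nonnegative. Let $\mu_T=\frac12\sqrt T\sum_rw_r|\widehat h(r)|^2$. Then
\[
\mathcal S_T=G_T+(1+o_p(1))\mu_T+O_p(\|h\|_\infty),\qquad\text{where }G_T\Dcon\mathcal N(0,1).
\]
\end{lemma}
PROOF. See Appendix \ref{app:clt}. \done

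The next theorem shows that no other function of the periodogram does better. It needs no smoothness of $h$.

\begin{theorem}\label{thm:lan}
Suppose Assumption \ref{as:loc} holds, and
\begin{equation}\label{eq:lancond}
\sum_{t=1}^Th_t^6\rightarrow0,\qquad \tau_T^2:=\frac T4\sum_r|\widehat h(r)|^4\rightarrow\tau^2\in(0,\infty).
\end{equation}
\begin{itemize}
\item[(i)] Under the null, the log likelihood ratio of the periodogram converges in distribution to $\mathcal N(-\tau^2/2,\tau^2)$.
\item[(ii)] Every sequence of periodogram tests of asymptotic level $\alpha$ has asymptotic power at most $\Phi(\tau-z_\alpha)$, even if $h$ and $\{\psi_j\}$ are known.
\item[(iii)] The weights $w_r\propto|\widehat h(r)|^2$ are admissible, and with them $\mathcal S_T$ attains this power.
\end{itemize}
\end{theorem}
PROOF. See Appendix \ref{app:lr}. \done

When the shape of $h$ is unknown it is natural to consider the least power over a class. For $\beta>1/2$ and $L>0$, let $\mathcal H_T(d)$ be the set of vectors $h$ with
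\[
h_t\ge-1,\qquad\sum_th_t=0,\qquad\sum_r|r|^{2\beta}|\widehat h(r)|^2\le L^2,\qquad\|h\|\ge d .
\]

\begin{theorem}\label{thm:minimax}
Consider the model of Assumption \ref{as:loc} with a fixed filter, and let $\beta>1/2$. Put $m_T=\{(4\beta+1)L^2/d_T^2\}^{1/(2\beta)}$, and suppose
\[
\frac{2\beta+1}{4(4\beta+1)}\,\frac{Td_T^4}{m_T}\rightarrow\tau^2\in(0,\infty),
\]
so that $d_T\asymp T^{-\beta/(4\beta+1)}$. Then every sequence of periodogram tests of asymptotic level $\alpha$ satisfies
\[
\limsup_{T\rightarrow\infty}\ \inf_{h\in\mathcal H_T(d_T)}P_h(\text{reject})\le\Phi(\tau-z_\alpha).
\]
The weights $w_r\propto(1-|r/m_T|^{2\beta})_+$, $r\neq0$, are admissible, and for $\mathcal S_T$ with these weights the infimum converges to $\Phi(\tau-z_\alpha)$.
\end{theorem}
PROOF. See Appendix \ref{app:minimax}. \done

\begin{remark}
The weights, and the extremal problem behind them, are those for detecting a signal in Gaussian white noise (Ermakov (1990), Ingster and Suslina (2003)). The boundary in that problem is $T^{-2\beta/(4\beta+1)}$. The boundary for the periodogram is its square root.
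\end{remark}

\section{Examples}\label{sec:ex}

\begin{itemize}
\item[(i)] Let $X_t=\phi X_{t-1}+\varepsilon_t$ for $t\le T/2$ and $X_t=-\phi X_{t-1}+\varepsilon_t$ afterwards, where $0<|\phi|<1$. Then $a_r=0$ for even $r\ne0$, while for odd $r$
\[
\frac{a_r(\omega)}{a_0(\omega)}=\frac{4\phi\cos\omega}{i\pi r(1+\phi^2)},\qquad D(r)=\frac{8\phi^2}{\pi^2r^2(1+\phi^2)^2}.
\]
Thus the noncentrality $B(r)$ of the DFT test vanishes at every lag $r\neq 0$, whereas the periodogram test is consistent.

\item[(ii)] In Assumption \ref{as:loc} let $h_t=\delta\cos(2\pi t/T)$. Then $\tau_T^2=T\delta^4/32$, so the smallest amplitude which the periodogram detects has order $T^{-1/4}$. Here $B(1)=\delta/2$, so the scaled noncentrality $\sqrt TB(1)$ of the DFT test is already of order one when $\delta\asymp T^{-1/2}$.

\item[(iii)] Let $f(u,\omega)=3+\cos(2\pi pu)+\cos(2\pi qu+\theta)$, with $p<q$ coprime. A joint cumulant of order $n$ of the $|Z_k^\omega|^2$ is a sum of products $a_{r_1}\cdots a_{r_n}$ with $\sum_i r_i=0$. If $n<p+q$, each nonzero product contains $a_q$ and $a_{-q}$ equally often, and so does not involve $\theta$. But only finitely many values of $\theta$ modulo $2\pi$ give a spectrum equivalent to a given one. Hence no fixed order of intensity correlations suffices for Theorem \ref{thm:id}(i).
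\end{itemize}

\section{Conclusions}

For the linear series considered here, discarding the Fourier phases removes only the origin and the direction of time at each frequency. What remains gives a test which needs no fourth order correction and in which changes cannot cancel. The price is a loss of local power, which we have found exactly for Gaussian variance modulation. Our results are asymptotic, and we have not studied the finite sample behaviour of the test. We have also not treated nonlinear series, or optimality against local changes which depend on frequency.

\appendix
\section{Appendix}

Throughout, $C$ is a constant which does not depend on $T$, $k$ or $r$. Terms with index $T/2$ are absent when $T$ is odd. We write
\[
\xi_k=T^{-1/2}\sum_{t=1}^T\sigma_t\varepsilon_te^{it\omega_k},
\]
where $\sigma_t=1$ and $h=0$ except under Assumption \ref{as:loc}.

\subsection{The DFT of a locally stationary series}\label{app:dft}

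For functions on $[0,1]\times[0,\pi]$ let $\|P\|_2^2=\pi^{-1}\int_0^\pi\int_0^1|P|^2du\,d\omega$. We call $P(u,\omega)=\sum_{|s|\le p}\alpha_s(\omega)e^{2\pi isu}$ \emph{simple} if the $\alpha_s$ are bounded and piecewise continuous. We then put $J_k^P=\sum_s\alpha_s(\omega_k)\xi_{k+s}$.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{as:ls}, $\Ex(I_0+I_{T/2})=o(T)$, and for every simple $P$,
\[
\limsup_{T\rightarrow\infty}\frac1N\sum_{k=1}^N\Ex|J_k-J_k^P|^2\le\|A-P\|_2^2 .
\]
\end{lemma}
PROOF. Choose real trigonometric polynomials $\psi_j'(u)$, only finitely many nonzero, whose transfer function $A'=\sum_s\alpha_s'(\omega)e^{2\pi isu}$ satisfies $\|A-A'\|_2<\eta$. Let $X_t'=\sum_j\psi_j'(t/T)\varepsilon_{t-j}$, with $t-j$ reduced modulo $T$ to $\{1,\ldots,T\}$. The reduction affects a bounded number of values of $t$. Hence Assumption \ref{as:ls}, convergence of Riemann sums and Parseval's identity give
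\[
\frac1T\sum_{k=1}^T\Ex|J_k-J_k'|^2=\frac1{2\pi T}\sum_{t=1}^T\Ex(X_{t,T}-X_t')^2\rightarrow\|A-A'\|_2^2 .
\]
Direct calculation gives $J_k'=\sum_s\alpha_s'(\omega_{k+s})\xi_{k+s}$. The variables $\xi_1,\ldots,\xi_T$ are orthonormal. Therefore $\Ex|J_k'|^2$ is bounded, and $N^{-1}\sum_{k\le N}\Ex|J_k'-J_k^P|^2\rightarrow\|A'-P\|_2^2$. Both claims follow from the triangle inequality on letting $\eta\rightarrow0$. \done

{\bf PROOF of Lemma \ref{lem:lln}.} It suffices to treat $\Psi$ which are bounded Lipschitz functions of $\omega$ and of the square roots of the other arguments. We may realise
\begin{equation}\label{eq:Z}
Z_k^\omega=\sum_s\zeta_{k+s}\int_0^1A(u,\omega)e^{-2\pi isu}du,
\end{equation}
where the $\zeta_k$ are iid standard complex normal. Replacing $A$ by $P$ changes the claimed limit by at most $C\|A-P\|_2$. The map $(J_k)\mapsto(\widehat f_k^{1/2})$ is a contraction in $\ell^2$. So, by Lemma \ref{lem:approx}, replacing $J_k$ by $J_k^P$ throughout changes the left side by at most $C\|A-P\|_2+o(1)$ in $L^1$. We may therefore assume that $A=P$ and $J_k=J_k^P$, where $P$ is simple with continuous coefficients.

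For distinct $k_1,\ldots,k_q\in\{1,\ldots,N\}$, the real and imaginary parts of the $\xi_{k_i}$ are uncorrelated with variance $1/2$. They are linear forms in the $\varepsilon_t$ with coefficients at most $T^{-1/2}$. By Lindeberg's theorem, $(\xi_{k_1},\ldots,\xi_{k_q})\Dcon(\zeta_1,\ldots,\zeta_q)$ along every sequence of such indices, and hence uniformly in them. Now consider uniformly bounded, uniformly Lipschitz functions of the windows $(\xi_{k-p},\ldots,\xi_{k+n+p})$, ignoring the $O(1)$ windows which leave $\{1,\ldots,N\}$. Their means converge uniformly to the Gaussian means, and their covariances for disjoint windows converge uniformly to zero. Thus their averages over any growing range of $k$ have vanishing variance.

The $|\xi_k|^2$ are uniformly integrable, as is seen by splitting $\varepsilon_t$ into a bounded centred part and a centred part of small variance. Applying the last paragraph in each band to truncations of $|J_k^P|^2$, we obtain $\max_k\Ex|\widehat f_k-a_0(\omega_k)|\rightarrow0$. We may thus replace $\widehat f_k$ by $a_0(\omega_k)$. Applying the last paragraph to $\Psi$ completes the proof. \done

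{\bf PROOF of Theorem \ref{thm:cons}.} Fix $r\ge1$ and $K>0$. For all but $O(M)$ values of $k\le N$, the indices $k$ and $k+r$ lie in the same band. By (\ref{eq:rho}),
\[
1+\widehat\rho_T(r)\ge\frac1N\sum_{k=1}^N\min\Big\{K,\frac{I_kI_{k+r}}{(\widehat f_k+K^{-1})^2}\Big\}-o(1).
\]
Apply Lemma \ref{lem:lln} and let $K\rightarrow\infty$. Since $\Ex|Z_0^\omega Z_r^\omega|^2=a_0^2+|a_r|^2$, we obtain $\widehat\rho_T(r)\ge D(r)-o_p(1)$. Also $\widehat\rho_T(-r)=\widehat\rho_T(r)\ge-1$ for all $r$. Hence, for every $m$,
\[
\frac12\sum_{r\ne0}\bar w_{|r|}\widehat\rho_T(r)\ge\sum_{r=1}^m\bar w_rD(r)-\sum_{r>m}\bar w_r-o_p(1).
\]
As $f$ depends on $u$, $D(r)>0$ for some $r\ge1$. The deterministic part of the right side is therefore positive for large $m$. \done

\subsection{Proof of Theorem \ref{thm:id} and Corollary \ref{cor:est}}\label{app:id}

A \emph{split} of a Hermitian matrix indexed by $V$ is a partition $V=E\cup F$, with at least two points on each side, for which the $E\times F$ block has rank at most one. We call $V$ \emph{connected} if the graph of nonzero entries on $V$ is connected. We use the following case of the theorem of Loewy (1986).

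\begin{quote}
\emph{Let $\mathbf A$ be a finite Hermitian matrix of order at least four, which is connected and has no split. If $\mathbf B$ has the same corresponding principal minors as $\mathbf A$, then $\mathbf B=\mathbf D^{-1}\mathbf A\mathbf D$ or $\mathbf B=\mathbf D^{-1}\mathbf A^{\top}\mathbf D$, with $\mathbf D$ diagonal.}
\end{quote}

We need a consequence of this for Toeplitz matrices, whose principal minors also define the determinantal processes of Lyons and Steif (2003). The reduction in Step 2 below, which shrinks one side of a split to a point, is a familiar one; see Chatterjee et al.\ (2024).

\begin{lemma}\label{lem:toep}
Let $a_{-r}=\overline{a_r}$, $b_{-r}=\overline{b_r}$ and $a_r\rightarrow0$. Suppose that $(a_{l-k})_{k,l\in\Z}$ and $(b_{l-k})_{k,l\in\Z}$ have the same finite principal minors. Then there is $z$ with $|z|=1$ such that $b_r=z^ra_r$ for all $r$, or $b_r=z^r\overline{a_r}$ for all $r$.
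\end{lemma}
PROOF. The minors of orders one and two give $a_0=b_0$ and $|a_r|=|b_r|$. We may assume that $\mathcal R=\{r\ge1:a_r\ne0\}$ is nonempty. By restricting to a subgroup of $\Z$ we may assume $\gcd\mathcal R=1$. There are then $\eta>0$ and $C$ such that every $k$ is joined to $k+1$ by a path in $[k-C,k+C]$ along entries of modulus at least $\eta$.

\emph{Step 1. If $\Z$ has a split $(E,F)$, then $a_r=a_1\lambda^{r-1}$ for all $r\ge1$ and some $\lambda$.}

Suppose $k$ and $k+1$ lie on opposite sides for infinitely many $k$. Near each such $k$ there are $x\in E$ and $y\in F$ with $|a_{y-x}|\ge\eta$. Since $a_r\rightarrow0$, two distant such pairs give a nonzero $2\times2$ minor, which is impossible. So each tail of $\Z$ lies in one side.

Suppose one side, say $E$, is finite, with least point $x_1$ and greatest point $x_2$. The rows $x_1,x_2$ and columns $x_1-r,x_2+r$ give $|a_r|=|a_{r+x_2-x_1}|$ for all $r\ge1$. This forces $\mathcal R$ to be empty. We may therefore assume $E\supset(-\infty,-n]$ and $F\supset[n,\infty)$. Then, for each $r\geq1$, every residue class modulo $r$ contains an $x\in E$ with $x+r\in F$.

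If $\mathcal R$ has a greatest element $q\ge2$, two such pairs with $r=q$ give the minor $a_q^2\ne0$. Hence a finite $\mathcal R$ equals $\{1\}$, and we take $\lambda=0$. If $\mathcal R$ is infinite, the rows $-n$ and $-n-1$ give $a_ra_{s+1}=a_{r+1}a_s$ for $r,s\ge2n$. Thus $a_r=c\lambda^r$ for $r\ge2n$, with $c\lambda\ne0$. Given $x\in E$ and $y\in F$, take $x'$ far to the left and $y'$ far to the right. Then $a_{y-x}=a_{y'-x}a_{y-x'}/a_{y'-x'}=c\lambda^{y-x}$. Every $r\ge1$ has the form $y-x$, which proves the claim.

\emph{Step 2. If $\Z$ has no split, then every finite $W$ lies in a finite connected $V$ with no split.}

Enlarge $W$ so that it is connected and has at least four points. Call a finite $V\supset W$ \emph{good} if no split of $V$ has two points of $W$ on each side. Some interval $[-n,n]$ is good, since otherwise a subsequence of the offending splits would converge pointwise to a split of $\Z$. Take a good $V$ of least cardinality. It is connected. Indeed, a split of the component containing $W$ extends to a split of $V$, so this component is good.

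Suppose $V$ has a split $(E,F)$, with $|E\cap W|\le1$. Choose $x\in E$ whose row in the $E\times F$ block is nonzero. If $E$ contains a point of $W$ we choose that point, which is possible because $W$ is connected. Every row of the block is a multiple of row $x$. So any split of $F\cup\{x\}$ extends to a split of $V$, by placing all of $E$ on the side of $x$. Hence $F\cup\{x\}$ is a smaller good set, a contradiction.

\emph{Step 3. Conclusion.}

Suppose $(a_{l-k})$ has no split. Apply Loewy's theorem on sets $V_n\supset[-n,n]$ given by Step 2. After replacing $a$ by $\overline a$ if necessary, we have $b_{l-k}=d_k^{-1}a_{l-k}d_l$ on $V_n$ for infinitely many $n$, with $d$ depending on $n$. As $|a_r|=|b_r|$ and $V_n$ is connected, we may take $|d_k|=1$. A subsequential limit gives the same identity on $\Z$. For $r\in\mathcal R$ the ratio $d_{k+r}/d_k$ does not depend on $k$, so $d_{k+1}/d_k$ has period $r$. Since $\gcd\mathcal R=1$ it is a constant $z$, and $b_r=z^ra_r$. The case in which $(b_{l-k})$ has no split is symmetric.

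If both have splits, then $a_r=a_1\lambda^{r-1}$ and $b_r=b_1\nu^{r-1}$ for $r\geq1$. Multiplying the $r$th term by $z^r$, with $|z|=1$, preserves principal minors, so we may assume $a_1=b_1>0$. Then $|\lambda|=|\nu|$, and the minor on $\{0,1,2\}$ gives $\Re\lambda=\Re\nu$. Hence $\nu=\lambda$ or $\nu=\overline\lambda$. \done

{\bf PROOF of Theorem \ref{thm:id}(i).} Let $\Pi_f$ be the law of $(\omega,|Z_0^\omega|^2,|Z_1^\omega|^2,\ldots)$, with $\omega$ uniform on $[0,\pi]$. For $t_k\ge0$,
\[
\Ex\exp\Big(-\sum_{k=0}^nt_k|Z_k^\omega|^2\Big)=\det\big(\Id+(t_ka_{l-k}(\omega))_{k,l=0}^n\big)^{-1}.
\]
The coefficients of this determinant, as a polynomial in $t$, are the principal minors. So if $\Pi_f=\Pi_g$, then for almost every $\omega$ the Toeplitz matrices of $f(\cdot,\omega)$ and $g(\cdot,\omega)$ have the same principal minors. Their entries tend to zero by the Riemann--Lebesgue lemma, so Lemma \ref{lem:toep} gives $f\sim g$. Hence if $f\not\sim g$, some bounded continuous function of finitely many coordinates has different means under $\Pi_f$ and $\Pi_g$. By Lemma \ref{lem:lln} its empirical average gives a consistent test. \done

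{\bf PROOF of Theorem \ref{thm:id}(ii).} The functions $A=\sqrt f$ and $\sqrt g$ are transfer functions of real filters of the kind in Assumption \ref{as:ls}, because taking the modulus is a contraction in $L^2$. Let $X$ be the Gaussian moving average with transfer function $A$ and innovations $\varepsilon$.

Fix $\eta>0$. For a family of maps $\gamma_\omega(u)=\theta\pm u$, write $A^\gamma(u,\omega)=A(\gamma_\omega(u),\omega)$. Take a dense sequence of such maps. For each $\omega$, choose the first one which brings $A(\cdot,\omega)$ within $\eta/2$ of $\sqrt{g(\cdot,\omega)}$ in $L^2[0,1]$. After changing this measurable choice on a set of small measure, we obtain a step function $\omega\mapsto\gamma_\omega$ with $\|A^\gamma-\sqrt g\|_2<\eta$.

We define an orthogonal map $U$ of $\mathbb R^T$ through its action on the DFT. It fixes the coordinates $0$ and $T/2$. For $1\le k\le N$ it sends $\xi_k$ to $e^{-2\pi ik\theta}\xi_k$ if $\gamma_{\omega_k}(u)=\theta+u$, and to $e^{2\pi ik\theta}\overline{\xi_k}$ if $\gamma_{\omega_k}(u)=\theta-u$. Then $X'=UX$ has the same periodogram as $X$. Let $\varepsilon'=U\varepsilon$ on $\{1,\ldots,T\}$ and $\varepsilon'=\varepsilon$ elsewhere. These variables are iid standard normal. Let $X''$ be the moving average with transfer function $\sqrt g$ and innovations $\varepsilon'$.

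Let $P$ be real and simple. In the two cases $P^\gamma$ has coefficients $\alpha_se^{2\pi is\theta}$ and $\overline{\alpha_s}e^{-2\pi is\theta}$. Hence, for all but $O(1)$ values of $k\le N$, the variable $J_k^{P^\gamma}$ computed from $\varepsilon'$ equals $e^{-2\pi ik\theta}J_k^P$ or $e^{2\pi ik\theta}\overline{J_k^P}$ respectively. This is the operation which takes the DFT of $X$ to that of $X'$. Applying Lemma \ref{lem:approx} to $X$ and to $X''$ gives
\[
\limsup_{T}\Big\{\frac1{2\pi T}\sum_t\Ex(X_t'-X_t'')^2\Big\}^{1/2}\le\|A-P\|_2+\|P^\gamma-\sqrt g\|_2\le2\|A-P\|_2+\eta .
\]
As $P$ is arbitrary, the left side is at most $\eta$. Letting $\eta=\eta_T\rightarrow0$ sufficiently slowly, we obtain a series $X'$ which satisfies Assumption \ref{as:ls} with local spectrum $g$. \done

{\bf PROOF of Corollary \ref{cor:est}.} Suppose $g\in\mathcal F$ and $g\sim f$. By analyticity, $f(0,\omega)\ne f(1,\omega)$ for almost every $\omega$. As a function on the circle, $f(\cdot,\omega)$ then has a jump at $0$, while $g(\cdot,\omega)$ is continuous away from $0$. So $\theta=0$, and $g(\cdot,\omega)$ is $f(\cdot,\omega)$ or $f^R(\cdot,\omega)$. One of these holds on a set of positive measure, and hence everywhere. Thus $g\in\{f,f^R\}$.

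By Lemma \ref{lem:lln}, the empirical law of $(\omega_k,I_k,I_{k+1},\ldots)$, $1\le k\le N$, converges weakly in probability to $\Pi_f$. Fix a metric for weak convergence and a dense sequence in $\mathcal F$. Let $\widehat g_T$ be the first $g$ in this sequence for which the distance from $\Pi_g$ to the empirical law is within $1/T$ of the infimum. By (\ref{eq:Z}) with $A=\sqrt g$, the map $g\mapsto\Pi_g$ is continuous, so $\Pi_{\widehat g_T}\rightarrow\Pi_f$ in probability. By compactness and the first paragraph, $\Pi_g$ is bounded away from $\Pi_f$ for $g$ outside any neighbourhood of $\{f,f^R\}$. The result follows. \done

\subsection{Removing the spectral density estimator}\label{app:replace}

Let $e_k=|\xi_k|^2-1$, except that $e_k=0$ when $2k\equiv0$ modulo $T$. For an even real sequence $v$ of period $T$ with $v_0=0$, define $|v|_1=\sum_r|v_r|$ and
\[
\Lambda(v)=\frac14\sum_rv_r\sum_{k=1}^Te_ke_{k+r}.
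\]
We show that $\mathcal S_T$ is close to $\Lambda(2w/\sqrt T)$. In this subsection, sums over $k$ without limits run from $1$ to $N$.

\begin{lemma}\label{lem:mom}
Suppose Assumption \ref{as:null} or \ref{as:loc} holds, and $r\not\equiv0$. If $H_k$ is one of $e_k$, $|\xi_k|^4$, $\xi_ke_{k+r}$ or $|\xi_k|^2e_{k+r}$, then $\var(\sum_ku_kH_k)\le C\sum_k|u_k|^2$ for all constants $u_k$. Moreover,
\[
\Ex e_k=0,\quad \Ex|\xi_k|^4\le C,\quad|\Ex\xi_ke_{k+r}|\le CT^{-1/2},\quad
\sum_k\Big|\Ex\big(|\xi_k|^2e_{k+r}\big)-|\widehat h(r)|^2\Big|\le C .
\]
\end{lemma}
PROOF. In both cases $\Ex|\xi_k|^2=1$. Under Assumption \ref{as:loc} the $\sigma_t$ are bounded, and each pair $(\xi_j,\overline{\xi_j})$ enters at most three of the $H_k$. The variance bound then follows from the Gaussian Poincar\'e inequality. Odd moments vanish, and as in (\ref{eq:siegert}),
\begin{equation}\label{eq:ee}
\cov(|\xi_k|^2,|\xi_l|^2)=|\widehat h(k-l)|^2+|\widehat h(k+l)|^2\qquad(k\not\equiv\pm l).
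\end{equation}
Since $\sum_k|\widehat h(2k+r)|^2\le\|h\|^2$, this gives the last bound.

Under Assumption \ref{as:null}, a joint cumulant of order $q\le8$ of the $\xi_k$ is $O(T^{1-q/2})$, and those of order two do not depend on the law of $\varepsilon_t$. So a joint moment of order $n\le8$ differs from its Gaussian value by $O(T^{-1})$ for even $n$, and by $O(T^{-1/2})$ for odd $n$. This gives the bounds on the means. It also shows that $\cov(H_k,H_l)$ is within $O(T^{-1})$ of its Gaussian value. For each $k$, that value is bounded and vanishes for all but eight values of $l$. Thus the covariance matrix has bounded absolute row sums. \done

\begin{lemma}\label{lem:replace}
Suppose Assumption \ref{as:null} or \ref{as:loc} holds and the weights are admissible. Then
\[
\mathcal S_T=\Lambda(2w/\sqrt T)+o_p\Big(1+\sqrt T\sum_r|w_r||\widehat h(r)|^2\Big).
\]
\end{lemma}
PROOF. We have $J_k=(2\pi T)^{-1/2}\sum_j\psi_je^{ij\omega_k}\sum_{t=1-j}^{T-j}\sigma_t\varepsilon_te^{it\omega_k}$. The inner sum differs from the sum over $1\le t\le T$ in at most $2|j|$ terms. By Assumption \ref{as:null}(i), for all $k$,
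\begin{equation}\label{eq:bartlett}
\frac{J_k}{A(\omega_k)}=\xi_k+R_k,\qquad R_k=T^{-1/2}\sum_{t\in\Z}c_{t,k}\sigma_t\varepsilon_t,\qquad\sum_t\max_k|c_{t,k}|\le C .
\end{equation}
In particular $\max_k|R_k|=O_p(T^{-1/2})$. Hence $I_k/f(\omega_k)=|\xi_k|^2+\delta_k$, where $\delta_k=2\Re(\xi_k\overline{R_k})+|R_k|^2$ and $\sum_k\delta_k^2=O_p(1)$.

For $k$ in a band $b$, let $\bar f_b$ be the average of $f(\omega_k)$ over $b$, and put
\[
\lambda_k=f(\omega_k)/\bar f_b,\qquad p_b=\bar f_b/\widehat f_k,\qquad q_k=\lambda_kp_b .
\]
As $f$ is Lipschitz, $\lambda_k=1+O(T^{-1/3})$. Also $p_b^{-1}-1=|b|^{-1}\sum_{k\in b}\lambda_k(e_k+\delta_k)$, where $|b|\asymp T^{2/3}$. By Lemma \ref{lem:mom}, the band averages of $\lambda_ke_k$ and of $|\xi_k|^4$ have variances whose sum over all bands is $O(T^{-1/3})$. Therefore
\begin{equation}\label{eq:pb}
\sum_b(p_b-1)^2=O_p(T^{-1/3}),\quad\max_k|q_k-1|=O_p(T^{-1/6}),\quad\max_b\frac1{|b|}\sum_{k\in b}|\xi_k|^4=O_p(1).
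\end{equation}
Now $Y_k-1=e_k+\Delta_k$, where $\Delta_k=(q_k-1)|\xi_k|^2+q_k\delta_k$. Using $q_k-1=\lambda_k(p_b-1)+(\lambda_k-1)$ and (\ref{eq:pb}), we obtain $\sum_k\Delta_k^2=O_p(T^{1/3})$. With $\Gamma_r=\sum_k\Delta_ke_{k+r}$, symmetry gives
\begin{equation}\label{eq:diff}
\Big|T\widehat\rho_T(r)-\sum_{k=1}^Te_ke_{k+r}\Big|\le2\sum_k\Delta_k^2+2|\Gamma_r|+2|\Gamma_{-r}| .
\end{equation}
Write $H_k=|\xi_k|^2e_{k+r}$ and $H_k^\circ=H_k-\Ex H_k$. Then
\begin{align*}
\Gamma_r={}&\sum_k(q_k-1)\Ex H_k+\sum_b(p_b-1)\sum_{k\in b}\lambda_kH_k^\circ+\sum_k(\lambda_k-1)H_k^\circ\\
&+\sum_k\big\{(q_k-1)\delta_k+|R_k|^2\big\}e_{k+r}+2\Re\sum_k\overline{R_k}\xi_ke_{k+r}.
\end{align*}
We bound these terms by Lemma \ref{lem:mom}, (\ref{eq:pb}) and the Cauchy--Schwarz inequality. The first is $O_p(T^{-1/6})(T|\widehat h(r)|^2+1)$. The second is at most $O_p(T^{-1/6})$ times a variable of mean $O(T^{1/2})$. The third has $L^2$ norm $O(T^{1/6})$. The fourth is $O_p(T^{1/3})$. The last is at most
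\[
2T^{-1/2}\sum_t|\sigma_t\varepsilon_t|\,\Big|\sum_k\overline{c_{t,k}}\,\xi_ke_{k+r}\Big|,
\]
which has mean $O(1)$ by (\ref{eq:bartlett}). None of the $O_p$ factors depends on $r$, and the moment bounds are uniform in $r$. We may therefore multiply (\ref{eq:diff}) by $|w_r|/(2\sqrt T)$ and sum. The total is
\[
O_p(T^{-1/6})\Big(\sum_r|w_r|+\sqrt T\sum_r|w_r||\widehat h(r)|^2\Big),
\]
which proves the lemma. \done

\subsection{Asymptotic normality}\label{app:clt}

We use Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010).

\begin{quote}
\emph{Let $Q=\sum_{S\neq\emptyset}c_S\prod_{i\in S}x_i$ have degree $d$, with $\sum_Sc_S^2=1$ and influences $\sum_{S\ni i}c_S^2\le\eta$. Let the $x_i$ be independent, with mean zero, variance one and $\Ex|x_i|^3\le\kappa$. Then replacing the $x_i$ by independent standard normals changes the distribution function of $Q$ by $O(d\kappa^{1/3}\eta^{1/(8d)})$, uniformly.}
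\end{quote}

Put $v_{kl}^*=v_{k-l}+v_{k+l}$. Since $e_{-k}=e_k$,
\begin{equation}\label{eq:fold}
\Lambda(v)=\sum_{1\le k<l\le N}v_{kl}^*e_ke_l+O_p(|v|_1).
\end{equation}
For two such sequences $v$ and $v'$ we also have
\begin{equation}\label{eq:inner}
\sum_{1\le k<l\le N}v^*_{kl}v'^*_{kl}=\frac T4\sum_rv_rv_r'+O(|v|_1|v'|_1).
\end{equation}
Indeed, the sum over all $k,l$ modulo $T$ is $2T\sum_rv_rv_r'+O(|v|_1|v'|_1)$. The terms with $k\equiv\pm l$, $2k\equiv0$ or $2l\equiv0$ contribute $O(|v|_1|v'|_1)$, and the others give eight times the left side.

\begin{lemma}\label{lem:clt}
Suppose $|v|_1\rightarrow0$ and $\frac T4\sum_rv_r^2\rightarrow\tau^2\in(0,\infty)$.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:null}, $\Lambda(v)\Dcon\mathcal N(0,\tau^2)$.
\item[(ii)] Under Assumption \ref{as:loc}, let $\Lambda^0(v)$ be computed from the same $\varepsilon_t$ with $h=0$. Then
\[
\Lambda(v)=\Lambda^0(v)+\frac T4\sum_rv_r|\widehat h(r)|^2+O_p(\|h\|_\infty)+o_p(1).
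\]
\end{itemize}
\end{lemma}
PROOF. (i) For Gaussian $\varepsilon_t$, the variables $e_1,\ldots,e_N$ are iid centred standard exponentials. The quadratic form in (\ref{eq:fold}) has variance tending to $\tau^2$, by (\ref{eq:inner}). Its matrix has absolute row sums $O(|v|_1)$, so its influences and its eigenvalues tend to zero. By the invariance principle we may replace the $e_k$ by normals. Diagonalising the form then gives the normal limit.

For general $\varepsilon_t$, take time indices modulo $T$ and let $\widehat\gamma_j=T^{-1}\sum_t\varepsilon_t\varepsilon_{t+j}$, so that $|\xi_k|^2=\sum_j\widehat\gamma_je^{ij\omega_k}$. Write $O_1(1)$ for a term whose $L^1$ norm is bounded uniformly in $r\not\equiv0$. Both $T(\widehat\gamma_0-1)^2$ and $T\widehat\gamma_{T/2}^2$ are $O_1(1)$. So Parseval's identity gives
\[
\sum_{k=1}^Te_ke_{k+r}=\frac1T\sum_{j:\,2j\not\equiv0}\cos(j\omega_r)\sum_{s,t}\varepsilon_s\varepsilon_{s+j}\varepsilon_t\varepsilon_{t+j}+O_1(1).
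\]
The four indices are distinct unless $t=s$ or $t=s\pm j$. The terms with $t=s$ give $T^{-1}|\sum_s(\varepsilon_s^2-1)e^{is\omega_r}|^2+O_1(1)=O_1(1)$. The terms with $t=s\pm j$ give $2T^{-1}\sum_{s,j}\cos(j\omega_r)\varepsilon_{s-j}\varepsilon_s^2\varepsilon_{s+j}$. The product of the summands $(s,j)$ and $(s',j')$ has mean zero unless both of $s\pm j$ lie in $\{s'-j',s',s'+j'\}$. Only $O(T^2)$ products remain, so this contribution is also $O_1(1)$.

Therefore $\Lambda(v)$ is within $O_p(|v|_1)$ of a homogeneous multilinear form of degree four in $\varepsilon_1,\ldots,\varepsilon_T$. This form is invariant under cyclic shifts, so after normalisation each influence equals $4/T$. By the invariance principle it has the same limit as in the Gaussian case.

(ii) Let $F(x)$ be the quadratic form in (\ref{eq:fold}), computed from a vector $x\in\mathbb R^T$, and let $\mathbf S=\mathrm{diag}(\sigma_1,\ldots,\sigma_T)$. We have $\Ex F(\varepsilon)=0$. By (\ref{eq:ee}) and (\ref{eq:inner}), $\Ex F(\mathbf S\varepsilon)=\frac T4\sum_rv_r|\widehat h(r)|^2+o(1)$.

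Let $\mathbf P_k$ be the orthogonal projection on the plane of sinusoids of frequency $\omega_k$, so that $e_k=\frac12|\mathbf P_kx|^2-1$. Then
\[
\nabla F(x)=\sum_{k=1}^Ng_k(x)\mathbf P_kx,\qquad g_k=\sum_{l\le N,\,l\ne k}v^*_{kl}e_l .
\]
Both $g_k(\varepsilon)$ and $g_k(\mathbf S\varepsilon)$ are centred Gaussian quadratic forms. The $L^4$ norm of such a form is at most a constant times the Frobenius norm of its matrix. So their $L^4$ norms are at most $C(\sum_lv_{kl}^{*2})^{1/2}$. Since $\|\mathbf S-\Id\|\le\|h\|_\infty$, their difference satisfies the same bound with an extra factor $\|h\|_\infty$. Likewise, $|\mathbf P_k\varepsilon|$ and $|\mathbf P_k\mathbf S\varepsilon|$ are bounded in $L^4$, and $|\mathbf P_k(\mathbf S-\Id)\varepsilon|$ is $O(\|h\|_\infty)$ in $L^4$. As the planes are orthogonal, the Poincar\'e inequality gives
\[
\var\{F(\mathbf S\varepsilon)-F(\varepsilon)\}\le\Ex|\mathbf S\nabla F(\mathbf S\varepsilon)-\nabla F(\varepsilon)|^2\le C\|h\|_\infty^2\sum_{k<l}v_{kl}^{*2}=O(\|h\|_\infty^2).
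\]
This proves (ii). \done

{\bf PROOF of Theorem \ref{thm:null} and Lemma \ref{lem:power}.} For $v=2w/\sqrt T$ we have $|v|_1\rightarrow0$ and $\frac T4\sum_rv_r^2=1$. Both results now follow from Lemmas \ref{lem:replace} and \ref{lem:clt}. \done

\subsection{The likelihood ratio of the periodogram}\label{app:lr}

We first treat the periodogram of $x=(\sigma_t\varepsilon_t)_{t=1}^T$, and then show that the filter makes no difference. Let $\mathbf H=\mathrm{diag}(h_t)$, $P_h=\mathcal N(0,\Id+\mathbf H)$ and $\ell=dP_h/dP_0$. Note that (\ref{eq:lancond}) gives $\|h\|_\infty\rightarrow0$ and $\|h\|^2=o(T^{-1/3})$.

Let $U$ be the random orthogonal matrix which multiplies the $k$th Fourier coordinate by $z_k$. Here $z_1,\ldots,z_N$ are uniform on the unit circle, $z_0$ and $z_{T/2}$ are random signs, all these are independent, and $z_{-k}=\overline{z_k}$. Such matrices form a compact group which preserves $P_0$, and the periodogram is its maximal invariant. Hence the likelihood ratio of the periodogram is $\mathcal L_T=\Ex_U\ell(Ux)$. A Gaussian integral gives
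\[
\Ex_0\mathcal L_T^2=\Ex_U\,\mathcal M(U),\qquad \mathcal M(U):=\Ex_0\{\ell(x)\ell(Ux)\}=\det(\Id-\mathbf HU^\top\mathbf HU)^{-1/2}.
\]

\begin{lemma}\label{lem:second}
Under (\ref{eq:lancond}), $\limsup_T\Ex_U\mathcal M(U)^p\le e^{p^2\tau^2}$ for every $p\ge1$.
\end{lemma}
PROOF. We have $\log\mathcal M(U)=\sum_{j\ge1}V_j$, where $V_j=(2j)^{-1}\tr\{(\mathbf HU^\top\mathbf HU)^j\}$. By H\"older's inequality for Schatten norms, $|V_j|\le\sum_th_t^{2j}$. So $\sum_{j\ge3}V_j\rightarrow0$ uniformly in $U$.

Next we consider $V_2$. In the Fourier basis $\mathbf H$ has entries $H_{kl}=\widehat h(l-k)$ and a zero diagonal, and
\[
4V_2=\sum_{a,b,c,d}H_{ab}H_{bc}H_{cd}H_{da}\,\overline{z_b}z_c\overline{z_d}z_a .
\]
The phase factor has mean zero unless $b=c$, or $b=a$, or both $d=-b$ and $a=-c$. In the first two cases the coefficient vanishes. Hence
\[
4|\Ex V_2|\le\sum_{b,c}|\widehat h(b+c)|^2|\widehat h(b-c)|^2\le2\|h\|^4\rightarrow0 .
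\]
By H\"older's inequality again, $V_2$ is Lipschitz in $U$ for the Frobenius norm, with constant at most $(\sum_th_t^8)^{1/2}=o(1)$. In particular the two signs affect it by $o(1)$. Write $z_k=\exp\{2\pi i\Phi(g_k)\}$ for $1\le k\le N$, with $g_k$ iid standard normal. Then $V_2$ is a function of $(g_k)$ with Lipschitz constant $o(1)$. Gaussian concentration gives $\Ex e^{qV_2}\rightarrow1$ for every real $q$.

Finally let $v_r=|\widehat h(r)|^2$, so that $|v|_1=\|h\|^2\rightarrow0$. Then
\[
V_1=\frac12\sum_{k,l}v_{k-l}z_k\overline{z_l}=2\sum_{1\le k<l\le N}\big\{v_{k-l}\Re(z_k\overline{z_l})+v_{k+l}\Re(z_kz_l)\big\}+O(|v|_1).
\]
The last sum is affine in each $z_k$. For complex $c$ we have $\Ex e^{\Re(cz_k)}\le e^{|c|^2/4}=\Ex e^{\Re(c\zeta_k)}$, where $\zeta_k$ is standard complex normal. So replacing the $z_k$ by independent $\zeta_k$, one at a time, can only increase the exponential moments of the sum. The result is a centred Gaussian quadratic form with eigenvalues $O(|v|_1)$. Its variance is
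\[
2\sum_{k<l}(v_{k-l}^2+v_{k+l}^2)\le2\sum_{k<l}v_{kl}^{*2}\rightarrow2\tau^2 .
\]
Thus $\limsup\Ex e^{p'V_1}\le e^{p'^2\tau^2}$ for every $p'$. H\"older's inequality, with $p'\downarrow p$, completes the proof. \done

Let $y\in\mathbb R^T$ be the vector whose unitary DFT is $J_k/A(\omega_k)$. Its periodogram is that of $X$, rescaled by fixed positive constants.

\begin{lemma}\label{lem:tv}
Suppose Assumption \ref{as:loc} holds, and either (\ref{eq:lancond}) holds or $h=0$. Then the total variation distance between the laws of the periodograms of $x$ and $y$ tends to zero.
\end{lemma}
PROOF. Let $\|\cdot\|_*$ be the trace norm and let $\varphi_k$ be the unit Fourier vectors. By (\ref{eq:bartlett}), $y=x+\sum_t\sigma_t\varepsilon_tu_t$. Here the fixed vector $u_t$ has Fourier coordinates of modulus at most $c_tT^{-1/2}$, and $\sum_tc_t\le C$. Let $\Sigma$ be the covariance of $y$, and let $\iota_t$ be the coordinate vectors. Then
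\[
\mathbf K:=\Sigma-\mathbf S^2=\sum_{t=1}^T\sigma_t^2(\iota_tu_t^\top+u_t\iota_t^\top)+\sum_{t\in\Z}\sigma_t^2u_tu_t^\top .
\]
So $\|\mathbf K\|_*\le C$ and $\max_k|\mathbf K\varphi_k|\le CT^{-1/2}$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, because $f$ and the $\sigma_t$ are. The density of $y$ with respect to $P_h$ is $G(x)=\exp(\kappa_T+x^\top\mathbf Qx)$, where $\kappa_T$ is a constant and $\mathbf Q=\frac12(\mathbf S^{-2}-\Sigma^{-1})=\frac12\Sigma^{-1}\mathbf K\mathbf S^{-2}$. As $\|\mathbf S-\Id\|\rightarrow0$,
\begin{equation}\label{eq:Q}
\|\mathbf Q\|_*\le C,\qquad\max_k|\mathbf Q\varphi_k|\rightarrow0 .
\end{equation}

The bounds on $\mathbf K$ and $\Sigma$ show that the Kullback--Leibler divergence $\Ex_hG\log G$ is bounded. Hence $G$ is uniformly integrable. It therefore suffices to fix $c$, put $F=\min(G,c)$ and $F^\circ=F-\Ex_hF$, and show that the image of the signed measure $F^\circ dP_h$ under the periodogram map has total variation tending to zero. The density of this image with respect to the null law is $\Ex_U\{F^\circ(Ux)\ell(Ux)\}$. Its second moment is
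\begin{equation}\label{eq:tvsecond}
\Ex_U\Big[\mathcal M(U)\int F^\circ(x)F^\circ(Ux)\,d\mathcal N(0,\Omega_U)(x)\Big],
\end{equation}
where $\Omega_U^{-1}=\mathbf S^{-2}+U^\top\mathbf S^{-2}U-\Id$. By Lemma \ref{lem:second}, or trivially if $h=0$, $\mathcal M(U)$ is bounded in $L^2$. So we need only show that the bounded inner integral tends to zero in probability.

The function $F$ is a $c$-Lipschitz function of $x^\top\mathbf Qx$. For a standard normal vector $g$ and $\Omega$ near $\Id$,
\[
\Ex|g^\top(\Omega^{1/2}\mathbf Q\Omega^{1/2}-\mathbf Q)g|\le C\|\mathbf Q\|_*\|\Omega-\Id\|,
\]
and the same holds for $U^\top\mathbf QU$. Hence the inner integral is $\cov_0\{F(x),F(Ux)\}+o(1)$, uniformly in $U$. We now use the Gaussian covariance identity $\cov(F_1,F_2)=\int_0^1\Ex\langle\nabla F_1(g),\nabla F_2(g_s)\rangle ds$, where $g_s$ is a standard normal vector having correlation $s$ with $g$. It gives
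\[
|\cov_0\{F(x),F(Ux)\}|\le4c^2\sup_s\Ex|g^\top\mathbf QU^\top\mathbf QUg_s|\le4c^2\|\mathbf QU^\top\mathbf Q\|_* .
\]
Let $\mathbf Q=\sum_i\lambda_iq_iq_i^\top$ be the spectral decomposition. The $z_k$ are orthonormal, so $\Ex|q_j^\top Uq_i|^2=\sum_k|\langle q_i,\varphi_k\rangle|^2|\langle q_j,\varphi_k\rangle|^2$. By the Cauchy--Schwarz inequality and (\ref{eq:Q}),
\begin{align*}
\Ex\|\mathbf QU^\top\mathbf Q\|_*&\le\sum_{i,j}|\lambda_i\lambda_j|\,\Ex|q_j^\top Uq_i|\le\|\mathbf Q\|_*\Big(\sum_k\langle|\mathbf Q|\varphi_k,\varphi_k\rangle^2\Big)^{1/2}\\
&\le\|\mathbf Q\|_*^{3/2}\max_k|\mathbf Q\varphi_k|^{1/2}\rightarrow0 .
\end{align*}
Thus (\ref{eq:tvsecond}) tends to zero. \done

{\bf PROOF of Theorem \ref{thm:lan}.} We identify $\mathcal L_T$ by finding a statistic which accounts for all of its second moment, an idea taken from the small subgraph conditioning method (see Janson, 1995). Let $\Lambda=\Lambda(v)$ with $v_r=|\widehat h(r)|^2$. This is a function of the periodogram of $x$. By Lemma \ref{lem:clt} it converges in distribution to $\mathcal N(0,\tau^2)$ under $P_0$, and to $\mathcal N(\tau^2,\tau^2)$ under $P_h$. Let $W\sim\mathcal N(0,\tau^2)$ and $\chi(t)=\min(c,e^{t-\tau^2/2})$. We have
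\[
\Ex_0\{\mathcal L_T-\chi(\Lambda)\}^2=\Ex_0\mathcal L_T^2-2\Ex_h\chi(\Lambda)+\Ex_0\chi(\Lambda)^2 .
\]
By Lemma \ref{lem:second} the upper limit of this is at most
\[
e^{\tau^2}-2\Ex\{e^{W-\tau^2/2}\chi(W)\}+\Ex\chi(W)^2=\Ex\{e^{W-\tau^2/2}-\chi(W)\}^2,
\]
which tends to zero as $c\rightarrow\infty$. Hence $\log\mathcal L_T=\Lambda-\tau^2/2+o_p(1)$ under $P_0$. By Lemma \ref{lem:tv}, applied under both hypotheses, the likelihood ratio of the periodogram of $X$ has the same limit law. This proves (i).

Part (ii) follows from (i), Le Cam's first and third lemmas, and the Neyman--Pearson lemma. For (iii), the weights are $w_r=\sqrt T|\widehat h(r)|^2/(2\tau_T)$. Their sum is $\sqrt T\|h\|^2/(2\tau_T)=o(T^{1/6})$, and they give $\mu_T=\tau_T$ in Lemma \ref{lem:power}. \done

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

As $\beta>1/2$, we have $d_T=o(T^{-1/6})$ and $m_T\asymp T^{1/(4\beta+1)}=o(T^{1/3})$. Let $K(t)=(1-|t|^{2\beta})_+$. We use
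\[
\int K=\frac{4\beta}{2\beta+1},\qquad\int|t|^{2\beta}K=\frac{1}{4\beta+1}\int K,\qquad\int K^2=\frac{4\beta}{4\beta+1}\int K .
\]

We first bound the power of an arbitrary test. Fix $0<\eta<1$ and let $m=(1-\eta)m_T$. For $r\ne0$ let $v_r\propto K(r/m)$, with $\sum_{r\neq0}v_r=d_T^2$. By convergence of Riemann sums,
\[
\sum_{r\neq0}|r|^{2\beta}v_r\rightarrow(1-\eta)^{2\beta}L^2,\qquad\frac T4\sum_{r\neq0}v_r^2\rightarrow\frac{\tau^2}{1-\eta}.
\]
Put $h_t=2\sum_{r\ge1}s_r\sqrt{v_r}\cos(t\omega_r)$ with signs $s_r$, so that $|\widehat h(r)|^2=v_r$. By Khintchine's inequality, some choice of signs gives $\sum_th_t^6\le CTd_T^6\rightarrow0$. This $h$ lies in $\mathcal H_T(d_T)$ for large $T$. By Theorem \ref{thm:lan}(ii), the asymptotic power against it is at most $\Phi(\tau/\sqrt{1-\eta}-z_\alpha)$. Letting $\eta\rightarrow0$ gives the stated bound.

Now let $w_r=K(r/m_T)/\nu_T$ for $r\ne0$, where $\nu_T^2/m_T\rightarrow\int K^2$. These weights are admissible, since $\sum_rw_r=O(m_T^{1/2})=o(T^{1/6})$. For $h\in\mathcal H_T(d_T)$, the inequality $K(t)\ge1-|t|^{2\beta}$ gives
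\begin{equation}\label{eq:mu}
\mu_T\ge\frac{\sqrt T}{2\nu_T}\big(\|h\|^2-L^2m_T^{-2\beta}\big)\ge\frac{\sqrt T}{2\nu_T}\,\frac{4\beta}{4\beta+1}\|h\|^2=(\tau+o(1))\frac{\|h\|^2}{d_T^2}.
\end{equation}
Also, for every $n\ge1$,
\[
\|h\|_\infty\le\sum_r|\widehat h(r)|\le C\big(n^{1/2}\|h\|+n^{1/2-\beta}\big).
\]
So $\|h\|_\infty$ is bounded on $\mathcal H_T(d_T)$, and tends to zero with $\|h\|$.

Take any sequence of vectors $h\in\mathcal H_T(d_T)$. Along a subsequence on which $\|h\|\rightarrow0$, Lemma \ref{lem:power} and (\ref{eq:mu}) show that the lower limit of the power is at least $\Phi(\tau-z_\alpha)$. Along a subsequence on which $\|h\|$ is bounded away from zero, $\mu_T\rightarrow\infty$ and the power tends to one. Together with the first part, this proves the theorem. \done

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aue, A., \& van Delft, A. (2020). Testing for stationarity of functional time series in the frequency domain. \emph{Annals of Statistics}, 48, 2505--2547.

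Borgnat, P., Flandrin, P., Honeine, P., Richard, C., \& Xiao, J. (2010). Testing stationarity with surrogates: A time-frequency approach. \emph{IEEE Transactions on Signal Processing}, 58, 3459--3470.

Chatterjee, A., Ghosh, S., Gurjar, R., \& Raj, R. (2024). Characterizing and testing principal minor equivalence of matrices. arXiv:2410.01961.

Chen, W. W., \& Deo, R. S. (2004). A generalized portmanteau goodness-of-fit test for time series models. \emph{Econometric Theory}, 20, 382--416.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Annals of Statistics}, 25, 1--37.

Dette, H., Preu{\ss}, P., \& Vetter, M. (2011). A measure of stationarity in locally stationary processes with applications to testing. \emph{Journal of the American Statistical Association}, 106, 1113--1124.

Dwivedi, Y., \& Subba Rao, S. (2011). A test for second-order stationarity of a time series based on the discrete Fourier transform. \emph{Journal of Time Series Analysis}, 32, 68--91. Technical report, arXiv:0911.4744.

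Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory of Probability and its Applications}, 35, 667--679.

Gamo, H. (1963). Triple correlator of photoelectric fluctuations as a spectroscopic tool. \emph{Journal of Applied Physics}, 34, 875--876.

Ingster, Yu. I., \& Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Janson, S. (1995). Random regular graphs: Asymptotic distributions and contiguity. \emph{Combinatorics, Probability and Computing}, 4, 369--405.

Jentsch, C., \& Subba Rao, S. (2015). A test for second order stationarity of a multivariate time series. \emph{Journal of Econometrics}, 185, 124--161.

Loewy, R. (1986). Principal minors and diagonal similarity of matrices. \emph{Linear Algebra and its Applications}, 78, 23--64.

Lyons, R., \& Steif, J. E. (2003). Stationary determinantal processes: Phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Mathematical Journal}, 120, 515--575.

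Milh{\o}j, A. (1981). A test of fit in time series models. \emph{Biometrika}, 68, 177--187.

Mossel, E., O'Donnell, R., \& Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Annals of Mathematics}, 171, 295--341.

Paparoditis, E. (2009). Testing temporal constancy of the spectral structure of a time series. \emph{Bernoulli}, 15, 1190--1221.

Preu{\ss}, P., Vetter, M., \& Dette, H. (2013). A test for stationarity based on empirical processes. \emph{Bernoulli}, 19, 2715--2749.

Priestley, M. B., \& Subba Rao, T. (1969). A test for non-stationarity of time-series. \emph{Journal of the Royal Statistical Society B}, 31, 140--149.

Serkez, S., Gorobtsov, O., Sobko, B., Gerasimova, N., \& Geloni, G. (2018). ROSA: Reconstruction of spectrogram autocorrelation for self-amplified spontaneous emission free-electron lasers. arXiv:1811.11446.

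Zolotorev, M. S., \& Stupakov, G. V. (1996). Fluctuational interferometry for measurement of short pulses of incoherent radiation. Report SLAC-PUB-7132.

\endgroup
\end{document}
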